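# The Price of Common Minima: Which Gradient Similarities Can Be Optimized in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are typically pretrained in one pass: each minibatch is differentiated once and then discarded. The Nexus optimizer of Chen et al. aims to steer such a run toward common minima of its tasks by increasing gradient similarity, with no additional backward pass. We determine which smooth pairwise similarities a one-pass optimizer can control at a cost independent of the number of parameters $d$. Each similarity has an *influence rank* $r$. Up to polynomial changes in the accuracy, its one-pass cost lies between $r$ and $r^2$, and both ends are attained. For rotation-invariant similarities we obtain a dichotomy: functions of the dot product have dimension-free cost, and all others cost $\Theta(d^2)$ gradient evaluations. The expensive class contains cosine similarity, gradient variance and per-batch gradient-norm penalties, all of which become dimension-free if a minibatch may be evaluated twice. We also construct problems with a known convex pretraining loss on which a generic two-pass method reaches a common minimizer in dimension-free time, while every one-pass optimizer needs $\Omega(d^2)$ evaluations.

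## 1 Introduction

Two models with equal pretraining loss can behave very differently downstream. Chen et al. [1] relate this difference to **closeness**, the distance from the trained parameters to the minimizers of the individual tasks. They bound closeness through gradient similarity and propose Nexus to approximate the gradient of that similarity. Its practical version treats minibatches as tasks and uses as many backward passes as ordinary training. They call for stronger variants that approach a common minimizer at similarly low cost.

This raises a question about all optimizers: *if each minibatch is differentiated only once, which notions of gradient similarity can be optimized at a cost independent of the model size?*

The difficulty is that the gradient of a similarity multiplies a task's Hessian by a vector depending on the *same* task's gradient. A one-pass method has discarded the task by the time it knows this vector. This alone proves nothing, because the product might be recovered from statistics of other tasks. For some nonlinear similarities it can be.

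We answer the question with a parameter of the similarity, its **influence rank**. One-pass optimization is dimension-free exactly when this rank is bounded at every accuracy (Theorem 3.1). We then determine the dependence on $d$ for the similarities of practical interest. The table counts gradient evaluations at a fixed small accuracy.

| Similarity of gradients $x,y$ | One pass | Two passes |
|---|---|---|
| Any smooth function of $\langle x,y\rangle$ | $O(1)$ | $O(1)$ |
| $\sum_i(x_i^4+y_i^4)$ | $\Theta(d)$ | $O(1)$ |
| Cosine similarity, gradient variance, and every other smooth rotation-invariant similarity | $\Theta(d^2)$ | $O(1)$ |

The $\Omega(d^2)$ bound also applies to gradient approximators for the sign and Muon similarities suggested in [1] (Theorem 3.4), and to reaching a common minimizer by any route (Theorem 4.1). All lower bounds allow unlimited memory and computation, adaptive queries, and access to loss values. To our knowledge, they are the first oracle lower bounds for optimizing gradient similarity. Related work is discussed in Appendix A.1.

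## 2 Gradient Similarity as an Oracle Problem

### 2.1 Problem Formulation

Let $d\ge3$ and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A **task** is a $C^2$ function $\ell:\mathbb R^d\to\mathbb R$ with $\|\nabla\ell\|\le1$, $\|\nabla^2\ell\|\le1$ and a $1$-Lipschitz Hessian. It may represent a minibatch or a single example. Tasks come from an unknown distribution $\mathcal P$ with finite pretraining loss $L=\mathbb E\ell$.

A **one-pass algorithm** chooses a point $\theta_t$ from its history and private randomness. A fresh task $\ell_t\sim\mathcal P$ is then drawn, and the algorithm observes $\ell_t(\theta_t)$ and $\nabla\ell_t(\theta_t)$. This covers SGD, AdamW, Muon and the practical version of Nexus on fresh i.i.d. data. A **two-pass algorithm** may also evaluate each drawn task at one more point of its choice.

A **similarity** is a bounded, measurable, symmetric function $k$ on $\mathbb B\times\mathbb B$. It is **smooth** if it is $C^1$ and
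$$|k|\le1,\qquad\|\nabla_1k\|\le1,\qquad\|\nabla_1k(x,y)-\nabla_1k(x',y')\|\le\|x-x'\|+\|y-y'\|,$$
where $\nabla_1$ is the gradient in the first argument. For independent $\ell,\ell'\sim\mathcal P$, the objective is
$$R(\theta)=\tfrac12\,\mathbb E\,k\big(\nabla\ell(\theta),\nabla\ell'(\theta)\big).$$
For smooth $k$,
$$\nabla R(\theta)=\mathbb E\big[\nabla^2\ell(\theta)\,\nabla_1k(\nabla\ell(\theta),\nabla\ell'(\theta))\big],\tag{1}$$
so $\nabla R$ is $3$-Lipschitz. For example, $k=\|x-y\|^2/4$ gives $R=V/4$, where $V=\mathbb E\|\nabla\ell-\nabla L\|^2$ is the gradient variance.

We study two costs. Each is the least number of queries with which a one-pass algorithm succeeds for every $\mathcal P$.

- **Gradient approximation, $N_k(\epsilon)$.** Output $\hat v$ with $\mathbb E\|\hat v-\nabla R(0)\|^2\le\epsilon^2$. By translation, the base point is immaterial. For nonsmooth $k$, success is required only when $\nabla R(0)$ exists.
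- **Local optimization, $N_k^{\rm opt}(\epsilon)$.** Output $\hat\theta\in\mathbb B$ with $\mathbb E\,\mathrm{gap}(\hat\theta)\le\epsilon$, where $\mathrm{gap}(\theta)=\max_{\theta'\in\mathbb B}\langle\nabla R(\theta),\theta'-\theta\rangle$.

The second cost covers implicit biases, since it depends only on where the algorithm ends. Minimization corresponds to replacing $k$ by $-k$.

### 2.2 Two Passes Suffice for Every Smooth Similarity

The following baseline uses the finite-difference device of [3, 5, 6].

**Proposition 2.1 (Two Passes Are Dimension-Free, Proof in Appendix B.1).** *Let $k$ be smooth and $\epsilon\in(0,1]$. A two-pass algorithm approximates $\nabla R$ to accuracy $\epsilon$ with $O(\epsilon^{-2})$ evaluations. Moreover, $\lceil\epsilon^{-2}\rceil$ calls to any approximator of accuracy $\epsilon$ yield a point with expected gap at most $9\epsilon$.*

Any dependence on $d$ below is therefore caused by the one-pass restriction.

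## 3 Influence Rank: A Characterization of One-Pass Optimization

### 3.1 Influence Rank Determines the Cost

For a distribution $\mu$ on $\mathbb B$, define the influence vector
$$a_\mu(x)=\mathbb E_{Y\sim\mu}\nabla_1k(x,Y).$$
It is the direction in which a gradient $x$ should move to become more similar to the others.

The **influence rank** $r_k(\epsilon)$ is the least integer $r\ge1$ such that every $\mu$ admits an orthogonal projection $\Pi$ of rank $r$ with
$$\mathbb E_{X\sim\mu}\|(I-\Pi)a_\mu(X)\|^2\le\epsilon^2 .$$
This definition involves neither losses nor algorithms.

**Theorem 3.1 (Characterization, Proof in Appendices B.2 and B.4).** *There are absolute constants $c,C>0$ such that the following hold for every smooth $k$ and $\epsilon\in(0,1]$, with $r=r_k(\epsilon)$.*

1. *$N_k(10\epsilon)\le Cr^2\epsilon^{-12}$ and $N_k^{\rm opt}(90\epsilon)\le Cr^2\epsilon^{-14}$.*
2. *If $r\ge2$, then $N_k(c\epsilon^4)$ and $N_k^{\rm opt}(c\epsilon^4)$ are both at least $r/2560$.*

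*Hence a sequence $(k_d)$ of smooth similarities has dimension-free one-pass cost at every accuracy if and only if $\sup_d r_{k_d}(\epsilon)<\infty$ for every $\epsilon>0$.*

**Intuition.** When the influence vectors lie near a small subspace, an algorithm can move within that subspace *before* drawing a task. The gradients it then sees span another small subspace that nearly contains $\nabla R$, and a derivative-free search finds $\nabla R$ there. When the influence vectors are spread out, every query is almost orthogonal to the influence vector of the next task. A component of the Hessian along that vector is then nearly invisible.

Neither exponent of $r$ can be improved. Theorem 3.3 attains the upper one, and the next result attains the lower one.

**Proposition 3.2 (A Similarity of Linear Cost, Proof in Appendix C).** *For $k(x,y)=\frac1{12}\sum_i(x_i^4+y_i^4)$ and every sufficiently small fixed $\epsilon$, the quantities $r_k(\epsilon)$, $N_k(\epsilon)$ and $N_k^{\rm opt}(\epsilon)$ are all $\Theta(d)$.*

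### 3.2 Cosine Similarity and Gradient Variance Have Quadratic Cost

Let $\Gamma=\{(p,q,s):p,q\in[0,1],\ s^2\le pq\}$.

**Theorem 3.3 (Dichotomy, Proof in Appendix B.6).** *Let $\phi$ be $C^1$ near $\Gamma$, and suppose that $k(x,y)=\phi(\|x\|^2,\|y\|^2,\langle x,y\rangle)$ is a smooth similarity in every dimension.*

1. *If $k$ depends only on $\langle x,y\rangle$, then $r_k(\epsilon)\le\lceil\epsilon^{-2}\rceil$, so both costs are dimension-free.*
2. *Otherwise there are $\epsilon_0>0$ and $d_0$, depending only on $\phi$, such that for $\epsilon\le\epsilon_0$ and $d\ge d_0$,*
$$\frac{d^2}{384}\ \le\ N_k(\epsilon),\ N_k^{\rm opt}(\epsilon)\ \le\ Cd^2\epsilon^{-6}.$$

Cosine similarity falls in the second case after rescaling and smoothing near zero. The hard instances can be chosen with all gradient norms at least $1/4$. The result therefore applies to the exact cosine under the gradient lower bound assumed in [1].

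The upper bound in the second case comes from derivative-free search on noisy values of $R$. Thus, in its dependence on $d$, no one-pass method improves on measuring the similarity at random nearby points.

### 3.3 Sign and Muon Similarities Are Also Expensive

The generalized Nexus of [1] uses $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a transformation $\Phi$. The nonlinear choices listed there are gradients of norms.

**Theorem 3.4 (Generalized Similarities, Proof in Appendix B.7).** *Let $\mathsf N$ be a norm whose maximum on the Euclidean unit sphere is $1$ and whose average there is at least $b_0>0$. Let $\Phi$ be a measurable subgradient of $\mathsf N$, and let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Then $N_k(\epsilon_0)\ge d^2/384$ for some $\epsilon_0>0$ depending only on $b_0$.*

*With $b_0=1/\pi$, this covers normalization, normalization in equal-sized blocks, the coordinatewise sign, and matrix orthogonalization, each scaled to unit Euclidean norm.*

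## 4 Same Pretraining Loss, Unreachable Common Minima

Gradient similarity is a proxy, so an optimizer might reach common minima by other means. We now rule this out in the worst case. Let $\mathcal S_\ell$ be the set of local minimizers of $\ell$, and define
$$\mathrm{Cl}(\theta)=\mathbb E\,\mathrm{dist}(\theta,\mathcal S_\ell)^2,\qquad L_{\rm worst}(\theta)=\operatorname*{ess\,sup}_{\ell\sim\mathcal P}\ell(\theta).$$
The first is the closeness of [1]. The second is the downstream loss under the least favorable reweighting of the pretraining tasks. Always $L_{\rm worst}\ge L$.

**Theorem 4.1 (The Price of Common Minima, Proof in Appendix B.8).** *There are absolute constants $c,\alpha>0$ and $d_0$ with the following property. For $d\ge d_0$ there are a convex function $L$ with $\min L=0$ and task distributions $\mathcal P_u$, indexed by unit vectors $u$, all with pretraining loss $L$. Each has points at which $L=\mathrm{Cl}=L_{\rm worst}=0$. Moreover:*

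1. *Let $u$ be uniformly random. With probability at least $0.9$, any one-pass algorithm with at most $d^2/4000$ queries returns $\hat\theta$ with*
$$\mathrm{Cl}(\hat\theta)\ge c,\qquad L_{\rm worst}(\hat\theta)=L(\hat\theta)+\alpha .$$
2. *Fix any $u$ and $\delta>0$. Gradient descent on $L+V$ from the origin, using the two-pass approximator, returns with probability at least $0.9$ a point with*
$$\mathrm{Cl}(\hat\theta)\le\delta^2,\qquad L(\hat\theta)\le L_{\rm worst}(\hat\theta)\le\delta .$$
*Its number of evaluations depends only on $\delta$. A one-pass algorithm achieves the same with $O_\delta(d^2)$ queries.*

The algorithm in part 1 may know $L$ completely, including its minimizers and its curvature. The obstacle lies entirely in choosing among solutions of equal pretraining loss.

## 5 Discussions

### 5.1 What the Nexus Inner Loop Computes

Suppose gradient norms are bounded below, and let $h(\theta)=\mathbb E[\nabla\ell(\theta)/\|\nabla\ell(\theta)\|]$. With $K$ independent inner steps of size $\gamma$, the expected Nexus pseudo-gradient is
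$$K\gamma h-\tbinom K2\gamma^2(Dh)h+O(\gamma^3).$$
For cosine similarity, $R=\frac12\|h\|^2$ and $\nabla R=(Dh)^\top h$. The expansion in [1, Theorem 3.2] accordingly contains a non-symmetric Jacobian error, which is not bounded there in general.

This error can cancel the whole signal. In the family (7) below, take a constant $X\ne0$ orthogonal to $u$ and a small constant $A>0$. At the origin, $(Dh)h=0$, while $(Dh)^\top h$ is a nonzero multiple of $u$. Theorem 3.3 shows that no redesign of the inner loop removes the error with $o(d^2)$ fresh minibatches.

### 5.2 Implicit Biases of Other Optimizers

**Flatness and closeness have different costs.** Random-perturbation methods for flat minima [7] rely on the smoothed loss $\mathbb E_zL(\theta+z)$. Its gradient has a bounded, unbiased one-pass estimator. The per-batch gradient-norm penalties associated with sharpness-aware minimization [5, 6] instead lie in the quadratic class.

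**Implicit regularization of SGD is consistent with the lower bounds.** The gradient-variance terms in [3, 4] compare SGD with gradient descent, or gradient flow, on the empirical mean of its batches. That reference trajectory revisits every batch. The comparison does not give a one-pass estimator of the population gradient $\nabla V$.

## 6 Conclusion and Limitation

Influence rank characterizes the smooth gradient similarities that one pass can optimize at dimension-free cost. Cosine similarity, gradient variance and the search for common minima all have quadratic cost in the dimension. A second evaluation of each task removes this dependence.

**Limitations.** The bounds are worst-case and do not dispute the experiments of [1]. They show that an explanation of those experiments through closeness needs structure beyond smoothness. The quadratic bounds use an infinite task population, which models fresh minibatches. A few labelled sources that can be revisited at will give two-pass access to the source losses. The common minimizers in Theorem 4.1 are local, as in [1], and the downstream criterion is a worst case over tasks. We have not optimized the powers of $\epsilon$, and the exact position of a general similarity between $r$ and $r^2$ remains open.

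## References

[1] H. Chen, H. Zhang, X. Li, Y. Dong, K. Shen, J. Zhu. Nexus: Same pretraining loss, better downstream generalization via common minima. arXiv:2604.09258, 2026.

[2] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[3] Y. Dandi, L. Barba, M. Jaggi. Implicit gradient alignment in distributed and federated learning. AAAI, 2022.

[4] S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[5] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[6] J. Geiping, M. Goldblum, P. Pope, M. Moeller, T. Goldstein. Stochastic training is not necessary for generalization. ICLR, 2022.

[7] K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.

[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

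[9] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[10] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.

[11] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[13] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

[14] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[15] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. J. Funct. Anal., 1982.

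[16] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

# Appendix

## A Preliminaries

### A.1 Related Work

**Gradient Alignment.** The observation that sequential updates produce gradient inner products goes back to Reptile [2] and was developed in [3, 4]. Nexus [1] applies it to normalized gradients in pretraining. GradAlign [3] targets gradient variance and shared optima by evaluating each batch twice. These works analyze particular algorithms. Theorem 3.3 shows that the second evaluation in GradAlign cannot be removed at dimension-free cost.

**One Versus Two Evaluations.** Arjevani et al. [8] formalize oracles with several queries per sample. For finding stationary points of $L$, one query per sample already gives dimension-free rates. In derivative-free optimization, independent evaluations can force a factor $d^2$ [9], while paired evaluations cost a factor $d$ [10]. Our separation is between $d^2$ and $1$, although every query returns a full gradient.

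**Borrowed Tools.** The upper bound combines principal component analysis, Maurey's sampling argument [12] and one-point gradient estimation [11]. Lemma B.1 adapts the log-Sobolev bound of [13] to adaptive queries on the sphere, followed by the argument of [14]. Proposition 2.1 uses the Frank–Wolfe analysis of [16].

### A.2 Notations and Standard Facts

The letters $c,C$ denote positive absolute constants, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Variables $\zeta,\zeta',\zeta_i$ are independent with the $C^1$ density $f(t)=\cos^2(\pi t/2)\mathbf 1_{|t|\le1}$. Their score $(f'/f)(\zeta)$ has mean $0$ and second moment $\pi^2$.

- **Gaussian integration by parts.** If $z\sim\mathcal N(0,\Sigma)$ and $G$ is $C^1$ with bounded derivative, then $\mathbb E[\langle z,v\rangle G(z)]=\mathbb E[DG(z)\Sigma v]$.
- **Log-Sobolev inequality [15].** For uniform $u\in\mathbb S^{d-1}$ and nonnegative $p\in C^1$, with $\nabla$ the spherical gradient,
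$$\mathrm{Ent}(p):=\mathbb E[p\log p]-\mathbb Ep\log\mathbb Ep\le\frac1{2(d-1)}\mathbb E\Big[\frac{\|\nabla p\|^2}{p}\mathbf 1_{p>0}\Big].$$
- **Donsker–Varadhan inequality.** For bounded $G$, we have $\mathbb EG(u,Y)\le I(u;Y)+\log\mathbb Ee^{G(u',Y)}$, where $u'$ is an independent copy of $u$.

## B Proofs of Main Theorems

### B.1 Proof of Proposition 2.1

Draw $\ell,\ell'$, put $b=\nabla_1k(\nabla\ell(\theta),\nabla\ell'(\theta))$, and compute $(\nabla\ell(\theta+\epsilon b)-\nabla\ell(\theta))/\epsilon$. This vector has norm at most $1$ and is within $\epsilon/2$ of $\nabla^2\ell(\theta)b$. By (1), an average of $\lceil2\epsilon^{-2}\rceil$ copies has mean squared error at most $\epsilon^2$.

Next, given $\hat v=\nabla R(\theta)+e$ at $\theta\in\mathbb B$, let $s\in\mathbb B$ maximize $\langle\hat v,s\rangle$, and set $\theta^+=\theta+\epsilon(s-\theta)$. Then
$$R(\theta^+)\ge R(\theta)+\epsilon\big(\mathrm{gap}(\theta)-2\|e\|\big)-6\epsilon^2 .$$
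Sum over $\lceil\epsilon^{-2}\rceil$ steps and use $|R|\le1/2$. A uniformly chosen iterate has expected gap at most $9\epsilon$. ∎

### B.2 Proof of the Upper Bound in Theorem 3.1

Let $\mu$ be the law of $X=\nabla\ell(0)$ and let $a=a_\mu$. By (1), $\nabla R(0)=\mathbb E[\nabla^2\ell(0)a(X)]$.

**Step 1: Learning the Influence Subspace.** Query $n_0=\lceil\epsilon^{-2}\rceil$ gradients $X_j'$ at the origin, and set $\hat a(x)=n_0^{-1}\sum_j\nabla_1k(x,X_j')$. Then $\|\hat a\|\le1$ and $\|\hat a(X)-a(X)\|_{L^2}\le\epsilon$ for fresh $X$.

Let $\Sigma=\mathbb E_X[\hat a(X)\hat a(X)^\top]$, and let $\hat\Sigma$ be its empirical version from $s=\lceil r\epsilon^{-4}\rceil$ further queries. Let $\Pi$ project onto the top $r$ eigenvectors of $\hat\Sigma$. Let $\Pi_*$ be the projection for $\mu$ given by the definition of $r$. Since $\operatorname{tr}(\Pi\hat\Sigma)\ge\operatorname{tr}(\Pi_*\hat\Sigma)$ and $\hat\Sigma$ is conditionally unbiased,
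$$\mathbb E\operatorname{tr}\big((\Pi_*-\Pi)\Sigma\big)\le\mathbb E\operatorname{tr}\big(\Pi(\hat\Sigma-\Sigma)\big)\le\sqrt r\,\mathbb E\|\hat\Sigma-\Sigma\|_F\le\sqrt{r/s}\le\epsilon^2 .$$
Also $\|(I-\Pi_*)\hat a(X)\|_{L^2}\le2\epsilon$. Hence $\|(I-\Pi)\hat a(X)\|_{L^2}\le\sqrt5\,\epsilon$, and
$$\|(I-\Pi)a(X)\|_{L^2}\le4\epsilon.\tag{2}$$

**Step 2: Finding a Subspace That Nearly Contains the Gradient.** Given $\Pi$, draw $z\sim\mathcal N(0,\Pi/r)$ and an independent task $\ell$. Define
$$Y=\nabla\ell(\epsilon z),\qquad\beta=\frac r\epsilon\big\langle z,a(\nabla\ell(0))\big\rangle .$$
One query reveals $Y$. The weight $\beta$ is unobserved and is used only in the analysis. Integration by parts gives
$$\mathbb E[\beta Y\mid\Pi]=\mathbb E\big[\nabla^2\ell(\epsilon z)\,\Pi\,a(\nabla\ell(0))\mid\Pi\big].$$
By (2) and $\mathbb E\|z\|\le1$, this is within $5\epsilon$ of $\nabla R(0)$ in $L^2$. Moreover, $\mathbb E\|\beta Y\|^2\le r/\epsilon^2$.

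Query $s$ independent copies $Y_i$, and let $P$ project onto their span. That span contains $s^{-1}\sum_i\beta_iY_i$, which is within $\epsilon$ of $\mathbb E[\beta Y\mid\Pi]$ in $L^2$. Therefore
$$\|(I-P)\nabla R(0)\|_{L^2}\le6\epsilon.\tag{3}$$

**Step 3: Derivative-Free Estimation in the Subspace.** Draw $w\sim\mathcal N(0,P/s)$ and use two fresh tasks to form
$$U=\frac s{2\epsilon}\,k\big(\nabla\ell(\epsilon w),\nabla\ell'(\epsilon w)\big)\,w .$$
Given $P$, its mean is $P\,\mathbb E_w\nabla R(\epsilon w)$, which is within $3\epsilon$ of $P\nabla R(0)$. Also $\mathbb E\|U\|^2\le s^2/\epsilon^2$. An average of $\lceil s^2\epsilon^{-4}\rceil$ copies therefore estimates $P\nabla R(0)$ to accuracy $4\epsilon$.

Together with (3), the error is at most $10\epsilon$, using $O(r^2\epsilon^{-12})$ queries. Proposition 2.1 gives the bound on $N_k^{\rm opt}$. ∎

Step 3 alone, with $P=I$ and $s=d$, shows that every smooth similarity satisfies
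$$N_k(\epsilon)\le Cd^2\epsilon^{-4},\qquad N_k^{\rm opt}(\epsilon)\le Cd^2\epsilon^{-6}.\tag{4}$$

### B.3 Hiding a Direction

Say that a family $(\mathcal P_u)_{u\in\mathbb S^{d-1}}$ has **information at most $\mathcal I$** if the answer to a query $\theta$ can be generated as a fixed function of $\theta$ and an observation $y$ with the following properties. The observation has a density $p(y\mid\theta,u)$ with respect to a finite measure $\nu$. This density is $C^1$ in $u$, both $p$ and $\nabla_up$ are uniformly bounded, and
$$\int_{p>0}\frac{\|\nabla_up\|^2}{p}\,d\nu\le\mathcal I\qquad\text{for all }\theta,u.$$

**Lemma B.1.** *Let $u$ be uniform, and suppose a one-pass algorithm makes $T$ queries to such a family and outputs $v_1,\dots,v_n\in\mathbb B$. Then*
$$\mathbb E\max_j\langle u,v_j\rangle\le\sqrt{\frac{2T\mathcal I}{d^2}+\frac{2\log n}{d}} .$$

*Proof.* Condition on the algorithm's private randomness. The transcript $Y=(y_1,\dots,y_T)$ has density $p_T=\prod_tp(y_t\mid\theta_t,u)$.

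We have $\int\nabla_up\,d\nu=0$, and nonnegativity forces $\nabla_up=0$ wherever $p=0$. The successive scores $\nabla_u\log p(y_t\mid\theta_t,u)$ are thus martingale differences, so $\mathbb E\|\nabla_u\log p_T\|^2\le T\mathcal I$. The log-Sobolev inequality gives
$$I(u;Y)=\int\mathrm{Ent}(p_T)\,d\nu^{\otimes T}\le\frac{T\mathcal I}{2(d-1)}\le\frac{T\mathcal I}d .$$

For fixed $v\in\mathbb B$, comparison with Gaussian moments gives $\mathbb Ee^{t\langle u,v\rangle}\le e^{t^2/(2d)}$. By the Donsker–Varadhan inequality,
$$t\,\mathbb E\max_j\langle u,v_j\rangle\le T\mathcal I/d+\log n+t^2/(2d).$$
Optimize over $t>0$. ∎

**Lemma B.2.** *Suppose the family has information at most $\mathcal I$. Let $M$ be a fixed matrix with singular values in $[m,2m]$, where $m>0$, and consider the condition*
$$\|\nabla R(\theta)-Mu\|\le m/8\quad\text{under every }\mathcal P_u.\tag{5}$$
*If (5) holds at $\theta=0$, then $N_k(m/8)\ge d^2/(32\mathcal I)$. If it holds on all of $\mathbb B$, the same bound holds for $N_k^{\rm opt}(m/8)$.*

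*Proof.* Given an approximator $\hat v$, let $v$ be the projection of $M^{-1}\hat v$ onto $\mathbb B$. Then $\mathbb E\|v-u\|\le1/4$, so $\mathbb E\langle u,v\rangle\ge3/4$.

Given an optimizer, (5) implies $\mathrm{gap}(\hat\theta)\ge3m/4-\langle Mu,\hat\theta\rangle$. Hence $v=M^\top\hat\theta/(2m)\in\mathbb B$ satisfies $\mathbb E\langle u,v\rangle\ge5/16$.

In both cases, Lemma B.1 with $n=1$ gives $1/4\le\sqrt{2T\mathcal I}/d$. ∎

### B.4 Proof of the Lower Bound in Theorem 3.1

**Step 1: Extracting Spread-Out Influence Vectors.** Some $\mu$ admits no suitable projection of rank $r-1$. Let $X\sim\mu$, $a=a_\mu$ and $\Sigma=\mathbb E[a(X)a(X)^\top]$. Let $Q$ project onto the orthogonal complement of the top $r-1$ eigenvectors of $\Sigma$, and put $\Delta=Qa(X)$. Since $\operatorname{tr}\Sigma\le1$,
$$\|\Delta\|\le1,\qquad\mathbb E\langle\Delta,\theta\rangle^2\le\|\theta\|^2/r,\qquad\tau:=\operatorname{tr}(Q\Sigma)\in(\epsilon^2,1].$$

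**Step 2: Constructing the Tasks.** Let $Z=(\zeta_1,\dots,\zeta_d)/\sqrt d$, with all the $\zeta$ variables independent of $X$, and define
$$q(\theta)=(\langle u,\theta\rangle+\zeta)\langle\Delta,\theta\rangle+\langle Z,\theta\rangle+\zeta' .$$
Fix a smooth $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The first three derivatives of $\chi_0(\|\theta\|)q(\theta)$ have operator norms at most an absolute constant $C_0$. Set $\alpha=\tau/(64C_0)$ and
$$\ell(\theta)=(1-C_0\alpha)\langle X,\theta\rangle+\alpha\,\chi_0(\|\theta\|)\,q(\theta).$$
This is a task, and $\|\nabla\ell(\theta)-X\|\le2C_0\alpha$ everywhere.

**Step 3: Computing the Gradient of the Similarity.** On $\mathbb B$, we have $\nabla^2\ell=\alpha(u\Delta^\top+\Delta u^\top)$. Replacing the two gradients in (1) by $X$ and its independent copy changes the expectation by at most $2\alpha\cdot4C_0\alpha=\alpha\tau/8$. After this replacement, the expectation is
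$$\alpha\,\mathbb E\big[(u\Delta^\top+\Delta u^\top)a(X)\big]=\alpha(\tau I+Q\Sigma)u .$$
Since $0\preceq Q\Sigma\preceq\tau I$, condition (5) holds on $\mathbb B$ with $m=\alpha\tau\ge\epsilon^4/(64C_0)$.

**Step 4: Bounding the Information.** For $\|\theta\|>2$, the answer depends only on $X$. For $\|\theta\|\le2$, reveal $X$ together with
$$y_1=\zeta+\langle u,\theta\rangle,\qquad y_2=\sqrt d\,\big(Z+\langle\Delta,\theta\rangle u\big),\qquad y_3=\zeta'-\langle u,\theta\rangle\langle\Delta,\theta\rangle .$$
These determine the answer, because $\nabla q=y_1\Delta+y_2/\sqrt d$ and $q=\langle\nabla q,\theta\rangle+y_3$.

Given $X$, the $d+2$ coordinates are independent translates of the density $f$, with shifts linear in $u$. The regularity conditions hold with $\nu$ equal to $\mu$ times Lebesgue measure on a bounded set. The information is at most
$$\pi^2\Big(\|\theta\|^2+(d^2+\|\theta\|^2)\,\mathbb E\langle\Delta,\theta\rangle^2\Big)\le\pi^2\Big(4+\frac{4(d^2+4)}r\Big)\le\frac{80d^2}r,$$
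where we used $r\le d$ and $d\ge3$. Lemma B.2 gives the bound $r/2560$. ∎

### B.5 A Conformal Construction for Quadratic Lower Bounds

Each gradient in Appendix B.4 has a small component along $u$, which limits that argument to order $d$. To reach $d^2$, we build a random loss whose gradient is exactly isotropic at every point, while its magnitude varies.

Let $\lambda(x)=2/(1+\|x\|^2)$, and let
$$\Psi(x)=\big(1-\lambda(x),\ \lambda(x)x\big)\in\mathbb S^d$$
be the inverse stereographic projection. Let $\omega$ be uniform on $\mathbb S^d$ and independent of $\zeta$. Define
$$\xi=(\xi_0,\eta)=e^{\zeta-1}\omega\in\mathbb R\times\mathbb R^d,\qquad W(x)=\langle\xi,\Psi(x)\rangle .$$
Then $\|\xi\|\le1$ and
$$\sigma^2:=\mathbb E\|\eta\|^2=d\,\mathbb E\xi_0^2\in[\tfrac34e^{-4},1].$$
For $j\le3$, we have $\|\nabla^j\lambda(x)\|\le C(1+\|x\|)^{-2-j}$. Hence $W$ and its first three derivatives are bounded by an absolute constant $C_1\ge2$.

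**Lemma B.3.** *For every $x$,*
$$\big(W(x),\nabla W(x)\big)\overset{\rm law}=\big(\xi_0,\lambda(x)\eta\big).\tag{6}$$
*The oracle answering $x$ with a fresh copy of $(W(u+x),\nabla W(u+x))$ has information at most $12$.*

*Proof.* From $\nabla\lambda=-\lambda^2x$, we compute $D\Psi^\top D\Psi=\lambda^2I$. Since $\|\Psi\|=1$, also $D\Psi^\top\Psi=0$. The square matrix $[\Psi,\ D\Psi/\lambda]$ is therefore orthogonal, and (6) follows from rotation invariance of $\xi$.

By (6), the answer can be generated from $y=(\xi_0,t\eta)$, where $t=\lambda(u+x)/\lambda(x)$. As $\|\nabla\log\lambda\|\le1$, we have $|\log t|\le1$ and $\|\nabla_u\log t\|\le1$.

The density of $\xi$ is
$$p(\xi)\propto\|\xi\|^{-(d+1)}f(1+\log\|\xi\|).$$
It is $C^1$ and compactly supported, which gives the required regularity. The density of $y=(y_0,y')$ is $t^{-d}p(y_0,y'/t)$. Its score with respect to $\log t$ is
$$1-(d+1)\omega_0^2-(1-\omega_0^2)\,(f'/f)(\zeta).$$
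Now $\mathbb E\omega_0^2=1/(d+1)$ and $\mathbb E\omega_0^4=3/((d+1)(d+3))$. By independence, the second moment of the score is at most $2+\pi^2<12$. ∎

**Lemma B.4.** *Let $k$ be any similarity. Let $(X,A)$ be independent of $\xi$, with $A\ge0$ and $\|X\|+C_1A\le1$. Using primes for an independent copy, define*
$$F(t)=\tfrac12\,\mathbb E\,k(X+tA\eta,\ X'+tA'\eta'),\qquad0<t\le2 .$$
*If $F$ is differentiable at $1$ and $|F'(1)|\ge\kappa$ for some $\kappa\in(0,1]$, then $N_k(c\kappa^2)\ge d^2/384$. For smooth $k$, the same holds for $N_k^{\rm opt}$.*

*Proof.* For $\delta\in(0,1]$, use the tasks
$$\ell(\theta)=\langle X,\theta\rangle+\frac A\delta\,W(u+\delta\theta).\tag{7}$$
By Lemma B.3, this family has information at most $12$, even if $(X,A)$ is revealed. Also $R(\theta)=F(\lambda(u+\delta\theta))$. Since $\lambda(u)=1$ and $\nabla\lambda(u)=-u$,
$$\nabla R(0)=-\delta F'(1)\,u .$$
For smooth $k$, the function $F'$ is bounded by $1$ and is $2$-Lipschitz. In that case $\|\nabla R(\theta)-\nabla R(0)\|\le C_2\delta^2$ on $\mathbb B$, for an absolute $C_2\ge1$. Take $\delta=\kappa/(8C_2)$ and apply Lemma B.2 with $M=-\delta F'(1)I$. ∎

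### B.6 Proof of Theorem 3.3

**Step 1: Functions of the Dot Product.** Write $k=\phi_0(\langle x,y\rangle)$. Smoothness gives $|\phi_0'|\le1$, and $a_\mu(x)=\mathbb E[\phi_0'(\langle x,Y\rangle)Y]$. Let $\Pi$ project onto the top $r$ eigenvectors of $\mathbb EYY^\top$. For every unit vector $v$ with $\Pi v=0$,
$$\langle a_\mu(x),v\rangle^2\le\mathbb E\langle Y,v\rangle^2\le1/r .$$
Thus $\|(I-\Pi)a_\mu(x)\|^2\le1/r$ for every $x$, which proves part 1.

**Step 2: All Other Similarities.** The set $\Gamma$ is convex with nonempty interior. If $\partial_1\phi$ vanished on the interior, symmetry would make $\partial_2\phi$ vanish too, and $k$ would depend only on the dot product. So there are $x,y\in\mathbb R^2\subset\mathbb R^d$, of norm less than $1$, with $\partial_1\phi(\|x\|^2,\|y\|^2,\langle x,y\rangle)\ne0$.

Choose $\alpha,b>0$ such that $\|x\|+C_1\alpha\le1$ and this derivative keeps its sign, with magnitude at least $b$, when $x$ moves by at most $\alpha$. These choices do not depend on $d$.

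Let $(X,A)=(x,\alpha)$ with probability $p$, and $(X,A)=(y,0)$ otherwise. Then
$$F(t)=p(1-p)\,\mathbb Ek(x+t\alpha\eta,y)+\tfrac{p^2}2\,\mathbb Ek(x+t\alpha\eta,x+t\alpha\eta')+\text{const}.$$
At $t=1$, the derivative of the first expectation is
$$\mathbb E\big[2\alpha^2\|\eta\|^2\,\partial_1\phi+2\alpha\langle x,\eta\rangle\,\partial_1\phi+\alpha\langle y,\eta\rangle\,\partial_3\phi\big].$$
The first term has magnitude at least $2b\alpha^2\sigma^2$, and the other two are $O_\phi(d^{-1/2})$. The derivative of the second expectation has magnitude at most $2\alpha$. For large $d$, therefore,
$$|F'(1)|\ge p(1-p)\,b\alpha^2\sigma^2-p^2\alpha .$$
A small fixed $p$ bounds this below by a positive constant independent of $d$. Lemma B.4 and (4) finish the proof. ∎

For cosine similarity, take $x,y$ of norm $1/2$ at angle $\pi/3$, and $\alpha\le1/8$. Every gradient in (7) then has norm at least $1/4$.

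### B.7 Proof of Theorem 3.4

**Step 1: Smoothing the Norm.** Put $G(y)=\mathbb E\,\mathsf N(y+\eta)$ and $b=\frac34e^{-4}b_0$. Since $\eta$ has a compactly supported $C^1$ density, $G$ is $C^2$ and $\nabla G(y)=\mathbb E\Phi(y+\eta)$. The function $G$ is convex and even, and $\mathbb E\|\eta\|\ge\sigma^2$. Hence
$$\max\{b,\mathsf N(y)\}\le G(y)\le\sqrt{\|y\|^2+1}.$$
Choose a unit vector $e$ with $\mathsf N(e)=1$, and let $H(s)=\|\nabla G(se)\|^2$.

**Step 2: Noise Changes the Similarity.** Let $s_0=b/4$ and $\tau=2/b$. Convexity along the gradient direction gives
$$\tau\|\nabla G(s_0e)\|\le\sqrt{(s_0+\tau)^2+1}-b\le\tau-b/2 .$$
So $H(s_0)\le1-b^2/4$.

For $s_1=16/b^2$, convexity gives
$$\langle\nabla G(s_1e),e\rangle\ge\frac{G(s_1e)-G(0)}{s_1}\ge1-\frac1{s_1}.$$
So $H(s_1)\ge1-b^2/8$. By the mean value theorem in $\log s$, some $s\in[s_0,s_1]$ satisfies
$$sH'(s)\ge\frac{b^2}{8\log(64/b^3)} .$$
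Take the constants $A=1/(s+C_1)$ and $X=Ase$. The gradient of a norm is invariant under positive scaling, so $F(t)=H(s/t)/2$. Thus $|F'(1)|=sH'(s)/2$, and Lemma B.4 applies.

**Step 3: Checking the Examples.** For a standard Gaussian vector $g$, the spherical average of $\mathsf N$ is at least $\mathbb E\mathsf N(g)/\sqrt d$.

For $J$ equal blocks, take $\mathsf N(x)=J^{-1/2}\sum_j\|x^{(j)}\|\ge\|x\|_1/\sqrt d$. Its average is at least $\sqrt{2/\pi}$. The cases $J=1$ and $J=d$ give normalization and the sign.

For $m\times n$ matrices with $m\le n$, orthogonalization corresponds to $\mathsf N=\|\cdot\|_*/\sqrt m$. We use $\|g\|_F^2\le\|g\|_*\|g\|_{\rm op}$, Cauchy–Schwarz, and the standard bound $\mathbb E\|g\|_{\rm op}\le\sqrt m+\sqrt n$. They give
$$\mathbb E\|g\|_*\ge\frac{(\mathbb E\|g\|_F)^2}{\mathbb E\|g\|_{\rm op}}\ge\frac{m\sqrt n}\pi .$$
The spherical average is therefore at least $1/\pi$. ∎

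### B.8 Proof of Theorem 4.1

**Step 1: Constructing the Landscape.** Let $L(\theta)=\psi(\|\theta\|)$. Here $\psi$ is smooth and convex, vanishes on $[0,1]$, has $\psi'>0$ on $(1,\infty)$, and is affine on $[2,\infty)$. Scale it by an absolute constant so that $2L$ is a task.

Let $\chi$ be smooth and nondecreasing, zero exactly on $[0,1/4]$, convex on $[0,1/3]$, and equal to $1$ on $[1/2,\infty)$. Define $\mathcal P_u$ by
$$\ell(\theta)=L(\theta)+\alpha\,\chi(\|\theta-u\|)\,W(u+\theta/2).$$
Choose an absolute $\alpha>0$ small enough that these are tasks and $\alpha^2\le\psi'(5/4)/2$. Their mean is $L$.

Write $\chi$ for $\chi(\|\theta-u\|)$ and $\lambda$ for $\lambda(u+\theta/2)$. By (6),
$$V=\alpha^2\sigma^2\Big(\frac{\chi^2\lambda^2}4+\frac{\chi'^2}d\Big),\qquad L_{\rm worst}=L+\alpha\chi.\tag{8}$$

Let $\mathcal Z=\{\theta\in\mathbb B:\|\theta-u\|\le1/4\}$. Every task vanishes on $\mathcal Z$. The points of $\mathcal Z$ with $\|\theta-u\|<1/4$ are local minimizers of every task, and they are dense in $\mathcal Z$. Since tasks are $1$-Lipschitz,
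$$\mathrm{Cl}(\theta)\le\mathrm{dist}(\theta,\mathcal Z)^2,\qquad L_{\rm worst}(\theta)\le\mathrm{dist}(\theta,\mathcal Z).\tag{9}$$

**Step 2: One Pass Stays Away from the Common Minimizers.** Run the algorithm also on the losses $L+\alpha W(u+\theta/2)$, with the same randomness. The two runs agree until a query satisfies $\|\theta-u\|<1/2$. Any such point has $\langle u,\theta/\|\theta\|\rangle\ge\sqrt3/2$.

The second family has information at most $12$. Apply Lemma B.1 to the list consisting of its normalized nonzero queries, its normalized output if nonzero, and the zero vector. By Markov's inequality, the probability that a query or the output comes within distance less than $1/2$ of $u$ is at most
$$\frac2{\sqrt3}\sqrt{\frac{24T}{d^2}+\frac{2\log(T+2)}d}.$$
For $T\le d^2/4000$ and large $d$, this is below $0.1$.

Outside this event, $\chi=1$ at $\hat\theta$, so $L_{\rm worst}(\hat\theta)=L(\hat\theta)+\alpha$. Since task gradients are $1$-Lipschitz and vanish at local minimizers,
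$$\mathrm{Cl}\ge\mathbb E\|\nabla\ell\|^2=\|\nabla L\|^2+V .$$
If $\|\hat\theta\|\ge2$, the first term is at least $\psi'(2)^2$. Otherwise $\lambda\ge2/5$, and (8) gives $V\ge\alpha^2\sigma^2/25$. This proves part 1.

**Step 3: The Regularized Loss Has No Other Stationary Points.** Let $J=L+V$. Differentiating (8) gives
$$\nabla J=\nabla L-a\,(\theta+2u)+b\,(\theta-u),$$
$$a=\frac{\alpha^2\sigma^2\chi^2\lambda^3}8,\qquad b=\frac{\alpha^2\sigma^2\chi'}{\|\theta-u\|}\Big(\frac{\chi\lambda^2}2+\frac{2\chi''}d\Big).$$
Wherever $\chi''<0$, we have $\chi\ge\chi(1/3)>0$ and $\lambda\ge2/5$. Thus $b\ge0$ for $d\ge d_0$. Also $a\|\theta+2u\|\le\alpha^2$, because $\lambda(x)\|x\|\le1$ and $\lambda\le2$.

Suppose $\nabla J(\theta)=0$. If $\|\theta-u\|\le1/4$, then $\nabla J=\nabla L$, so $\theta\in\mathcal Z$.

Otherwise $a>0$. Since $\nabla L$ is a multiple of $\theta$ and $2a+b>0$, stationarity forces $\theta=tu$ with $|t-1|>1/4$. Then
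$$\langle\nabla J,u\rangle=\operatorname{sgn}(t)\,\psi'(|t|)-a(t+2)+b(t-1).$$
For $-5/4\le t<3/4$, this is negative. For $|t|>5/4$, the first and third terms do not have opposite signs, and the first has magnitude at least $2\alpha^2>a|t+2|$. Both cases contradict stationarity. So every stationary point lies in $\mathcal Z$.

**Step 4: Uniformity in the Dimension.** Both $\|\nabla J(\theta)\|$ and $\mathrm{dist}(\theta,\mathcal Z)$ are continuous functions of the two coordinates of $\theta$ in a plane containing $u$, together with the parameters
$$(\sigma^2,1/d)\in[\tfrac34e^{-4},1]\times[0,1/d_0].$$
Step 3 applies throughout this parameter rectangle. For $\|\theta\|\ge2$, we have $b=0$ and $\|\nabla J\|\ge\alpha^2$. By compactness, each $\delta>0$ has an $\epsilon\in(0,1]$, independent of $d$ and $u$, such that
$$\|\nabla J(\theta)\|\le\epsilon\quad\Longrightarrow\quad\mathrm{dist}(\theta,\mathcal Z)\le\delta .$$

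**Step 5: Running Gradient Descent.** Since $V=4R$ for $k=\|x-y\|^2/4$, the gradient $\nabla J$ is $13$-Lipschitz. Also $J\ge0$ and $J(0)\le1$. A step of size $1/13$ with gradient error $e$ satisfies
$$J(\theta^+)\le J(\theta)-\tfrac1{26}\|\nabla J(\theta)\|^2+\tfrac1{26}\|e\|^2 .$$
Proposition 2.1 and a sample mean for $\nabla L$ give $\mathbb E\|e\|^2\le\epsilon^2/20$ with $O(\epsilon^{-2})$ evaluations. After $\lceil520\epsilon^{-2}\rceil$ steps, a uniformly chosen iterate has $\mathbb E\|\nabla J\|^2\le\epsilon^2/10$. Markov's inequality, Step 4 and (9) prove the two-pass claim. Using the approximator from (4) instead proves the one-pass claim. ∎

## C Additional Theoretical Results: Proof of Proposition 3.2

Here $a_\mu(x)=a(x)=\frac13(x_i^3)_i$ for every $\mu$. The matrix $Da(x)=\operatorname{diag}(x_i^2)$ has nuclear norm at most $1$ on $\mathbb B$.

**Step 1: Lower Bound.** For $X$ uniform on the standard basis, $\mathbb E[a(X)a(X)^\top]=I/(9d)$. Thus $r_k(1/6)\ge3d/4$, and Theorem 3.1 gives both $\Omega(d)$ bounds.

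**Step 2: An Estimator with Linear Variance.** Let $g\sim\mathcal N(0,I)$ and $z=g/\sqrt d$. For a fresh task, put
$$Y=\nabla\ell(\epsilon z),\qquad U=\frac d\epsilon\,\langle z,a(Y)\rangle\,Y .$$
Integration by parts in each coordinate gives
$$\mathbb EU=\mathbb E\nabla R(\epsilon z)+\mathbb E[\beta Y],\qquad\beta=\operatorname{tr}\big(Da(Y)\nabla^2\ell(\epsilon z)\big)\in[-1,1].$$

For fixed $\ell$, regard $G=a(Y)$ as a function of $g$. Then $\|G\|\le1$ and $\|DG\|_*\le1$. The standard Gaussian divergence identity, valid for $C^1$ fields with bounded derivative, states that
$$\mathbb E\big(\langle g,G\rangle-\operatorname{div}G\big)^2=\mathbb E\|G\|^2+\mathbb E\operatorname{tr}\big((DG)^2\big).$$
It gives $\|\langle g,G\rangle\|_{L^2}\le\sqrt2+1\le3$, so $\mathbb E\|U\|^2\le9d/\epsilon^2$. An average $\bar U$ of $\lceil9d\epsilon^{-4}\rceil$ copies is therefore within $4\epsilon$ of $\nabla R(0)+\mathbb E[\beta Y]$ in $L^2$.

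**Step 3: Removing the Bias.** Let $P$ project onto the span of $s=\lceil\epsilon^{-2}\rceil$ further copies of $Y$. This span contains $s^{-1}\sum_i\beta_iY_i$, so $\|(I-P)\mathbb E[\beta Y]\|_{L^2}\le\epsilon$.

Estimate $P\nabla R(0)$ by Step 3 of Appendix B.2, and add $(I-P)\bar U$. The total error is at most $9\epsilon$, using $O(d\epsilon^{-4}+\epsilon^{-8})$ queries. Proposition 2.1 gives the corresponding bound for $N_k^{\rm opt}$. ∎
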